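# Bandits with Unknown Anonymous Delays: Paying Only for the Delay of the Best Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic $K$-armed bandit problem in which rewards in $[0,1]$ arrive after random delays and the learner sees only the total that arrives at each time step. Existing guarantees restrict the delay of every arm, and those of the form $\tilde O(\sqrt{KT}+Kd)$ require the learner to know a bound $d$ on the mean delay. We show that neither requirement is needed. Assuming only that plays are independent and that each arm has a fixed distribution, we give an algorithm that knows only $K$ and has expected regret $O(\sqrt{KT}+Kd^*\log(2+d^*))$ at every horizon $T$, where $d^*$ is at most the mean delay of a best arm. The other arms may have arbitrary, even infinite, delays. Delays may depend on rewards, and rewards may be paid in instalments.

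We also prove two lower bounds for algorithms that are not told the delay. An algorithm with regret $O(\sqrt{KT})$ in the absence of delay must pay the factor $K$ on the delay, up to logarithmic factors in $T$. For two arms with rewards paid in instalments, our factor $\log(2+d^*)$ is optimal up to a doubly logarithmic factor.

## 1 Introduction

An advertiser who rotates several adverts knows how much revenue came in today, but usually not which advert earned it or when that advert was shown. The time from advert to purchase may be minutes for one product and months for another. A learning algorithm could be tuned to these delays if they were known. However, the natural way to measure a delay is to match a purchase to its advert, which the advertiser cannot do. In this paper we show that one can learn well with neither the matching nor any knowledge of the delays.

Pike-Burke et al. [15] introduced this setting as *bandits with delayed anonymous feedback*. At each step the learner plays one of $K$ arms, the reward is delivered after a random delay, and only the total delivered at each step is observed. Their algorithm plays each arm in long stretches, whose lengths are computed from a known bound $d$ on the mean delay. A later version [16] has worst-case regret $O(\sqrt{KT\log K}+Kd\log T)$ when all arms share one delay distribution. When the distributions differ, the analysis in [15, Section 5.4.1] needs a known finite bound for each of them, since the rewards of one slow arm can leak into the stretches of all the others.

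We remove both requirements. For independent plays with rewards in $[0,1]$, our algorithm is given neither the horizon nor any information about the delays, and its expected regret is
$$O\big(\sqrt{KT}+Kd^*\log(2+d^*)\big).$$
Here $d^*$ is the reward-weighted mean delay of a best arm, and the delays of the other arms do not appear. The first term is the minimax rate without delays [2], so the result improves the bound above even when $d$ is known. More generally, the algorithm competes with every arm at a price that depends only on that arm's delay (Theorem 6).

When each reward is labelled with its arm, an unknown reward-independent delay costs only $\tilde O(d)$ [12]. We prove that anonymous feedback is harder. A guarantee of the form $O(\sqrt{KT})+\Lambda d$ for unknown $d$ forces $\Lambda=\tilde\Omega(K)$, already in the model of [15] (Theorem 8). The same theorem explains why our bound is a worst-case one: logarithmic regret cannot be combined with a polynomial dependence on an unknown delay. Figure 1 compares the settings.

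| Feedback | Delay information needed | Worst-case regret |
|---|---|---|
| Labelled, reward-independent delays [12] | none | $\tilde O(\sqrt{KT}+d)$ |
| Anonymous, common delay distribution [16] | $d$ | $O(\sqrt{KT\log K}+Kd\log T)$ |
| Anonymous, arbitrary delay distributions (this paper) | none | $O(\sqrt{KT}+Kd^*\log(2+d^*))$ |

*Figure 1: Regret bounds in the different settings. The quantity $d$ bounds the mean delay of every arm, whereas $d^*$ concerns a best arm only.*

The result rests on two observations. First, an arm that looks bad can be re-examined cheaply on a long time scale. The sampling noise in a sum of $L$ observations is of order $\sqrt L$. It is therefore enough to mix the arm into the current favourite at a dose that costs about $\sqrt L$. At time $t$ we can then afford measurement windows of length nearly $t/K$, which outgrow any fixed delay.

Second, a reward that arrives too late to be measured disturbs later measurements, but it is also a reward that the learner has earned. We design the algorithm to lose less than one unit of reward per unit of disturbance. Late rewards then pay for the damage they cause, and no assumption on them is needed.

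### 1.1 Related work

Rewards paid in instalments, known as composite anonymous feedback, were introduced in [4] for adversarial bandits. They were studied in [7] for stochastic bandits with a known maximum delay. The closest work on unknown delays is that of Wang et al. [19]. They obtain regret $O(\sum_j\log T/\Delta_j)$ plus a constant that depends on the delays of all arms, which must have finite means. For delays bounded by an unknown $d$, they also obtain $O((d+\sqrt{K\log K})T^{2/3})$ against an adversary.

With labelled feedback, an additive cost of delay was established in [11] and sharpened to a quantile of the delay in [12]. Heavy-tailed, arm-dependent delays with unreported zero rewards are treated in [14]. Dependence on the comparator's delay is pursued in [18], and dependence on the suboptimal arms' delays alone in [9]. In all of these models, a late reward of one arm cannot be mistaken for a reward of another.

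Our algorithm borrows several known devices:

- Randomized windows preceded by a burn-in are used in switchback experiments [10].
- Playing an arm at a rate inversely proportional to its gap goes back to [1].
- Our test is a betting martingale [17].
- The knockout with growing budgets follows [6, 5], and its soft truncation is in the spirit of [3].
- Diluting corruption by subsampling, and never discarding an arm permanently, come from corruption-robust bandits [13, 8].

The bounds in [13, 8] multiply the total corruption by at least $K$. Our argument needs a multiplier below one.

## 2 Problem definition

There are $K\ge2$ arms. Playing arm $j$ at time $t$ generates nonnegative instalments $R_{t,j}(s)$, for $s\in\{0,1,\dots\}\cup\{\infty\}$, whose sum is at most 1. The instalment with lag $s$ arrives at time $t+s$. The vectors $R_{t,j}(\cdot)$ are independent, and their distribution depends only on $j$. At time $t$ the learner plays an arm $j_t$ and then observes only
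$$X_t=\sum_{l=1}^t R_{l,j_l}(t-l).$$

With the convention $0\cdot\infty=0$, define
$$h_j(s)=E[R_{t,j}(s)],\qquad \mu_j=\sum_s h_j(s),\qquad d_j=\sum_s s\,h_j(s)\in[0,\infty].$$
Let $\mu^*=\max_j\mu_j$ and $\Delta_j=\mu^*-\mu_j$. Let $d^*$ be the smallest $d_j$ among the arms with $\Delta_j=0$. As in [15], the regret is
$$\mathrm{Reg}_T=T\mu^*-\sum_{t=1}^T\mu_{j_t}.$$

In the model of [15], the whole reward of arm $j$ arrives after one delay $\tau_j$ that is independent of the reward. We call this a *single-delay instance*. Whenever the reward $R_j$ arrives in one piece, independently of its delay or not, we have $d_j=E[R_j\tau_j]\le E[\tau_j]$.

We write $\chi\{\cdot\}$ for an indicator and $a_+=\max\{a,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 3 Screening and knockout for bandits with delayed anonymous feedback

Our algorithm, Screening and Knockout for Delayed Anonymous Feedback (SK-DAF), runs in rounds $i=0,1,2,\dots$. Each round has a *leader* $\ell$, which is played by default, and parameters
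$$L=2^i,\qquad m=A^8(i+1),$$
where the integer $A\ge40$ is a sufficiently large absolute constant.

A round consists of *blocks* of $6L$ steps. The first $2L$ steps of a block are a burn-in, the next $2L$ form window 1, and the last $2L$ form window 2. The procedure $\mathrm{Probe}(j,q,w)$ occupies one block. In each of the first $L$ steps of window $w$, it plays arm $j$ independently with probability $q$, called the *dose*. At all other steps it plays $\ell$. It returns the sum of the observations in window $w$ minus the sum in the other window.

**Algorithm 1 (SK-DAF).** Start with any leader. In each round, run the following two phases.

*Screening.* Set $\theta=\sqrt{6mL}$. For every arm $j$, set $n_j=0$ and $W_j=1$. Arm $j$ is *open* while $n_j<m$ and $W_j<A$. Repeat the following for $2AKm$ blocks.

1. Draw $j$ uniformly from $\{1,\dots,AK\}$. If $j>K$ or arm $j$ is not open, play $\ell$ for the whole block and skip steps 2 and 3.
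2. Set $x=1.1^{n_j}/(LW_j)$ and $q=x/(1+x)$. Draw $w$ uniformly from $\{1,2\}$, and let $Y=\mathrm{Probe}(j,q,w)$.
3. Multiply $W_j$ by $1-\frac12\tanh(Y/\theta)$, and increase $n_j$ by one.

Arm $j$ *passes* if $n_j=m$ and $W_j<A$ at the end of the phase.

*Knockout.* Take $K_0$ slots, where $K_0$ is the power of two in $[K,2K)$. Slot $j$ holds arm $j$ if that arm passed, and every other slot holds $\ell$. For stages $r=0,\dots,\log_2K_0-1$, set
$$K_r=K_02^{-r},\qquad m_r=\lceil1.8^rm\rceil,\qquad \theta_r=\sqrt{6m_rL},$$
$$\phi_r(y)=2\,\mathrm{sgn}(y)\big(\sqrt{\theta_r+|y|}-\sqrt{\theta_r}\big),$$
and do the following.

1. Reset all scores to zero. For each of $K_rm_r$ blocks, draw one of the $K_r$ slots uniformly. If it holds arm $j$, add $\phi_r(\mathrm{Probe}(j,1,2))$ to its score.
2. For each $a\le K_r/2$, compare the scores of slots $2a-1$ and $2a$. The arm with the higher score moves to slot $a$ of the next stage, with ties broken arbitrarily.

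The last remaining arm leads the next round.

In the screening phase, $W_j$ is the wealth of a gambler who bets that $j$ is worse than the leader. Since the window is random, rewards left over from earlier blocks cannot make this bet favourable. The dose starts near $1/L$ and rises geometrically until the bets begin to win.

In the knockout, $\phi_r$ is almost linear on the scale of the sampling noise and grows like a square root beyond $\theta_r$. The second moment of a score is thus controlled by the first moment of the late rewards, which is the only moment we can bound.

## 4 Unknown and unrestricted delay

Fix a horizon $T$ and an arm $k$ with which to compare the algorithm. In this section and in Appendix B, $C$ does not depend on $A$, while $C_A$ may depend on $A$ but on nothing else.

### 4.1 General framework

In a round with parameter $L$, split the mean of arm $j$ into a *prompt* part $v_j$ and a *late* part $u_j$:
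$$v_j=\frac1L\sum_{p=1}^L\ \sum_{s\le2L-p}h_j(s),\qquad u_j=\mu_j-v_j .$$
Thus $v_j$ is the mean amount that a play in the first half of a window delivers within that window. We have
$$\sum_{s\ge2L}h_j(s)\ \le\ u_j\ \le\ \sum_{s>L}h_j(s). \tag{1}$$
In particular, $v_j$ does not decrease from one round to the next. The symbols $v_{j_t}$ and $u_{j_t}$ refer to the round containing time $t$.

Let $\mathcal F_b$ be the history before block $b$, including the full instalment vectors of all past plays. Let $O_b$ be the total of the instalments that are generated before block $b$ and arrive in its two windows. The *disturbance* of the block is
$$P_b=O_b+3Lu_\ell .$$
It is $\mathcal F_b$-measurable, although the learner does not know it.

**Lemma 1** *Given $\mathcal F_b$ and $(j,q,w)$, the output of $\mathrm{Probe}(j,q,w)$ in block $b$ is $Y=y_w+\xi$, where $E[\xi]=0$, $E[\xi^2]\le6L$, and:*

*(a) $y_2=qL(v_j-v_\ell)+\pi_b$ for an $\mathcal F_b$-measurable $\pi_b$ that does not depend on $j$ or $q$ and satisfies $|\pi_b|\le P_b$;*

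*(b) $y_w\le qL(v_j-v_\ell)+P_b$ for $w=1,2$;*

*(c) $y_1+y_2\ge0$ whenever $v_\ell\le v_j-u_j$.*

*Proof:* See Appendix B.1. □

**Lemma 2** *Let $M=E\sum_{t\le T}u_{j_t}$. The expected total disturbance of the blocks completed by time $T$ is at most $2M$.*

*Proof:* An instalment is counted in at most one $O_b$. If it is counted, its lag exceeds the burn-in of block $b$. Since $L$ never decreases, the lag also exceeds the value of $2L$ in the round where it was generated. By (1), $E\sum_bO_b\le M$. The leader is played at least $5L$ times in each completed block, so $E\sum_b3Lu_\ell\le M$ as well. □

### 4.2 Parameter choices

The parameter $m$ grows like $\log L$ because the dose needs that many probes to climb from $1/L$ to a constant. This is the only source of a logarithm in the regret. The constant $A$ ensures that only a $1/A$ fraction of the disturbance during screening falls on probes, in expectation. It also makes the knockout short compared with the round.

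The schedule of rounds and blocks is deterministic. Stage $r$ of the knockout has between $0.9^rKm$ and $4\cdot0.9^rKm$ blocks, so the knockout has at most $40Km$ blocks. Write $N=N_i=AKmL$. Then the length $T_i$ of round $i$ satisfies
$$12N_i\le T_i\le18N_i,\qquad\text{and}\qquad 2N_i\le N_{i+1}\le4N_i. \tag{2}$$

### 4.3 Bounds for one round

Fix a round that begins by time $T$. In this subsection, expectations are conditional on the history before the round. Let $\Pi$ be the expected total disturbance of those blocks of the round that are completed by time $T$. Define a target $\nu$ and the *shortfall* $g_j$ of arm $j$ by
$$\nu=\max\{v_\ell,\ v_k-u_k\},\qquad g_j=(\nu-v_j)_+ .$$

**Lemma 3** *(a) Summing over the screening steps $t\le T$,*
$$E\sum_t(v_\ell-v_{j_t})\le \frac CA\,\Pi+C_A\sqrt{KN}.$$
*If the screening is completed by time $T$, then also:*

*(b) the arm $J$ placed in any given slot satisfies $N\,E[g_J]\le Ng_\ell+C\Pi+C_A\sqrt{KN}$;*

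*(c) for at least one slot, $E[g_J]\le3g_\ell/A$.*

*Proof:* See Appendix B.2. The wealth $W_j$ controls the cost of the cheap probes, and the potential $\log(1+x)$ controls the cost of the expensive ones. □

**Lemma 4** *Suppose stage $r$ is completed by time $T$. Let $\epsilon_r=0.9^r/A^2$, and let $\bar P_r$ be the average disturbance of the blocks of the stage. Conditionally on the start of the stage, the winner $J$ of a comparison between arms $j$ and $j'$ satisfies*
$$E[g_J]\le\min\{g_j,g_{j'}\}+48\epsilon_r(g_j+g_{j'}+g_\ell)+\frac{\epsilon_rE[\bar P_r]}L+\frac{30}{\epsilon_r^2}\sqrt{\frac6{m_rL}}\,.$$

*Proof:* See Appendix B.3. □

**Lemma 5** *Summing over all steps $t\le T$ of the round,*
$$E\sum_t(v_\ell-v_{j_t})\le\frac CA(Ng_\ell+\Pi)+C_A\sqrt{KN}.$$
*If the round is completed by time $T$ and $\ell'$ is the next leader, then $N\,E[g_{\ell'}]$ satisfies the same bound.*

*Proof:* See Appendix B.4, where Lemma 4 is summed over the stages. □

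### 4.4 Regret bounds

**Theorem 6** *Let $A$ be a sufficiently large absolute constant. Then for every instance, every $T\ge1$ and every arm $k$, SK-DAF satisfies*
$$E[\mathrm{Reg}_T]\le T\Delta_k+C_A\sqrt{KT}+C_A\sum_sh_k(s)\min\{T,\ Ks\log(1+s)\}.$$

*Proof:* The full proof is in Appendix B.5. By Lemmas 2 and 5, the expected sum of the prompt means $v_{j_t}$ falls short of $T\mu_k$ by at most the last two terms plus $CM/A$. The expected sum of the true means is larger by exactly $M$. For large $A$, the terms in $M$ can therefore be dropped. □

**Corollary 7** *For every instance and every $T\ge1$,*
$$E[\mathrm{Reg}_T]\le C_A\big(\sqrt{KT}+Kd^*\log(2+d^*)\big).$$

*Proof:* If $T\le K$, then $\mathrm{Reg}_T\le T\le\sqrt{KT}$. Otherwise let $n=T/K$. Considering $s\le n$ and $s>n$ separately gives
$$\min\{T,Ks\log(1+s)\}\le\min\{T,Ks\log(2+n)\}. \tag{3}$$
So for a best arm with $d_k=d^*$, the sum in Theorem 6 is at most $Kd^*\log(2+n)$. If $n\le(2+d^*)^4$, this is at most $5Kd^*\log(2+d^*)$. If not, it is at most $Kn^{1/4}\log(2+n)\le C\sqrt{KT}$. □

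#### 4.4.1 Heavy-tailed delays

Theorem 6 remains useful when $d^*=\infty$. Suppose that a best arm has $P(\tau>s)\le s^{-\alpha}$ for all $s\ge1$, where $0<\alpha<1$. For $T\ge K$, integrating this tail in (3) gives regret
$$O_\alpha\Big(\sqrt{KT}+T^{1-\alpha}\big(K\log(2+T/K)\big)^\alpha\Big).$$
This is $O_\alpha(\sqrt{KT})$ whenever $\alpha>1/2$.

The bound matches the rate obtained in [14] with labelled rewards, known $\alpha$, and the tail bound imposed on every arm. The two-armed lower bound of [14] shows that the exponent $1-\alpha$ is optimal. The negative result of [14] on adapting to $\alpha$ concerns algorithms with regret below $T^{1-\alpha}/8$, with that particular constant, so it does not conflict with ours.

## 5 Lower bounds

The algorithms in this section may know $T$ and $K$, but are not told the delay.

### 5.1 The number of arms

**Theorem 8** *For all $K\ge2$ and $T\ge4$ there is an instance $\mathcal I_0$ without delays, whose nonzero gaps are at least $c/\log T$, with the following property. Any algorithm with expected regret $B$ on $\mathcal I_0$ has expected regret at least $cT/\log T$ on some single-delay instance in which the suboptimal arms have no delay and the best arm has*
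$$E[\tau]\le C\Big(1+\frac{B\log T}K\Big)^2 .$$

*Proof:* See Appendix C.1. The idea is that $n$ rewards spread over many more than $n^2$ steps are hidden by the sampling noise of the other plays. □

Suppose an algorithm guarantees $E[\mathrm{Reg}_T]\le a\sqrt{KT}+\Lambda\max_jE[\tau_j]$ on single-delay instances, where $a\ge1$ and $T\ge Ca^2K\log^2T$. Then $B\le a\sqrt{KT}$, and Theorem 8 gives
$$\Lambda\ge\frac{cK}{a^2\log^3T}.$$
So the factor $K$ in Corollary 7 is necessary up to logarithms.

This cost is due to anonymity. In the instances of the proof, every arm has delay zero with probability at least $1/2$. With labels, the algorithm of [12] therefore has regret $O(K\log^2T)$ on all of them.

Theorem 8 also rules out any guarantee of the form $O(\sum_{j:\Delta_j>0}\log T/\Delta_j)+\mathrm{poly}(K,\max_jE[\tau_j])$. For fixed $K$, such a guarantee gives $B=O(\log^2T)$. A mean delay of $O(\log^6T)$ then causes nearly linear regret, which contradicts the guarantee.

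### 5.2 The logarithmic factor

**Theorem 9** *Let $K=2$, $T\ge16$ and $\Lambda\ge1$. Suppose an algorithm satisfies*
$$E[\mathrm{Reg}_T]\le\Lambda\big(\sqrt T+\max\{d_1,d_2\}\big)$$
*on every instance with deterministic instalments and $d_1,d_2\le T$. Then $\Lambda\ge c\log T/\log\log T$.*

*Proof:* See Appendix C.2. A disturbance that grows geometrically can stay ahead of the largest dose that the learner can afford. □

Hence, in the model of Section 2, the factor $\log(2+d^*)$ in Corollary 7 cannot be replaced by $o(\log d^*/\log\log d^*)$.

## 6 Conclusion

We have shown that bandits with delayed anonymous feedback can be learned at the minimax rate $\sqrt{KT}$ with no knowledge of the delays, at an additive cost that depends only on the delay of a best arm. For algorithms that retain this rate without being told the delay, the cost $Kd^*$ is optimal up to logarithmic factors.

Some questions remain. Our lower bounds treat the factors $K$ and $\log d^*$ separately, so they leave open whether $(K+\log d^*)d^*$ is achievable. Theorem 9 uses instalments, and we have not proved it for single-delay instances. Finally, our constants were chosen to keep the proofs short and are far too large for practical use.

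## References

[1] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[3] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48(4):1148–1185, 2012.

[4] N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. In *COLT*, 2018.

[5] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105, 2006.

[6] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

[7] S. Garg and A. K. Akash. Stochastic bandits with delayed composite anonymous feedback. arXiv:1910.01161, 2019.

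[8] A. Gupta, T. Koren, and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. In *COLT*, 2019.

[9] Z. Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.

[10] Y. Hu and S. Wager. Switchback experiments under geometric mixing. arXiv:2209.00197, 2022.

[11] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

[12] T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. In *ICML*, 2021.

[13] T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.

[14] A. G. Manegueu, C. Vernade, A. Carpentier, and M. Valko. Stochastic bandits with arm-dependent delays. In *ICML*, 2020.

[15] C. Pike-Burke, S. Agrawal, C. Szepesvári, and S. Grünewälder. Bandits with delayed anonymous feedback. arXiv:1709.06853, early version, 2017.

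[16] C. Pike-Burke, S. Agrawal, C. Szepesvári, and S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. In *ICML*, 2018.

[17] G. Shafer. Testing by betting: a strategy for statistical and scientific communication. *Journal of the Royal Statistical Society A*, 184(2):407–431, 2021.

[18] D. van der Hoeven and N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. In *AISTATS*, 2022.

[19] S. Wang, H. Wang, and L. Huang. Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. In *AAAI*, 2021.

# Appendix

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $h_j(s)$ | Mean instalment of arm $j$ at lag $s$ |
| $k$, $\ell$ | The comparison arm and the leader of the round |
| $L$, $m$, $N$ | In round $i$: $2^i$, $A^8(i+1)$ and $AKmL$ |
| $v_j$, $u_j$ | Prompt and late parts of $\mu_j$ |
| $\nu$, $g_j$ | The target and the shortfall of arm $j$ |
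| $P_b$ | Disturbance of block $b$ |
| $\Pi$ | Expected disturbance of the completed blocks of a round |
| $M$ | Expected sum of the late parts of the first $T$ plays |

## B Upper Bound

### B.1 Proof of Lemma 1

Condition on $\mathcal F_b$ and $(j,q,w)$. The contribution of earlier plays to $Y$ is then a constant. The $6L$ plays of the block do not depend on observations made during the block, so they contribute independent terms in $[-1,1]$. Hence $Y$ has variance at most $6L$.

Let $\pi_b$ be the conditional mean of the sum in window 2 minus the sum in window 1 when $\ell$ is played throughout the block. Earlier plays contribute at most $O_b$ to it in absolute value. At position $p$ of the block, the plays of the block deliver $\sum_{s<p}h_\ell(s)$ on average. For $p$ in window 1 we have $p>2L$, so by (1) moving from $p$ to $p+2L$ increases this amount by a number in $[0,u_\ell]$. Therefore $|\pi_b|\le O_b+2Lu_\ell$.

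Let $e_j$ be the mean amount that a play of $j$ delivers to window 2, averaged over positions in the first half of window 1. Since $v_j+e_j\le\mu_j$, we have $0\le e_j\le u_j$. By linearity,
$$y_2=qL(v_j-v_\ell)+\pi_b,\qquad y_1=qL(v_j-v_\ell)-\pi_b-qL(e_j-e_\ell).$$
Parts (a) and (b) follow. Also $y_1+y_2\ge qL(2v_j-2v_\ell-u_j)$, which gives (c). □

### B.2 Proof of Lemma 3

Write $f=\frac12\tanh$ and $F=\log(1+f)$. The function $f$ is odd and increasing, with $|f|,|f'|,|f''|\le\frac12$. Hence $0\le F'\le1$ and $|F''|\le2$. Moreover, $F$ is concave on $[0,\infty)$ with $F(0)=0$ and $F(1)>0.3$. So $F(a)\ge0.3\min\{a,1\}$ for $a\ge0$.

Fix an arm $j$ with $D=L(v_\ell-v_j)>0$. The *cost* of a probe of $j$ at dose $q$ is $z=qD$. Let $\sum'$ denote a sum over the screening probes of $j$ completed by time $T$, and put $Z_j=\sum'z$. Each block draws $j$ with probability $1/(AK)$, independently of $\mathcal F_b$. Hence
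$$E\sum\nolimits'P_b\le\frac\Pi{AK}. \tag{4}$$

**Step 1: the wealth.** A probe adds $F(-Y/\theta)$ to $\log W_j$. By Lemma 1(b), $-y_w\ge z-P_b$. Since $6L/\theta^2=1/m$, Taylor's theorem shows that the conditional mean of this increment is at least
$$F\Big(\frac{z-P_b}\theta\Big)-\frac1m\ \ge\ \frac{0.3\min\{z,\theta\}-P_b}\theta-\frac1m .$$
There are at most $m$ probes, and $W_j\le1.5A$ at all times. Summing and using (4),
$$0.3\,E\sum\nolimits'\min\{z,\theta\}\le\theta\big(1+\log(1.5A)\big)+\frac\Pi{AK}. \tag{5}$$

**Step 2: the dose.** A probe multiplies $x$ by $\rho=1.1/(1-f(Y/\theta))\le2.2$. Call the probe *clear* if $z\ge4\theta$ and $P_b+\xi\le z/2$. For a clear probe, $Y\le-z/2\le-2\theta$, so
$$\rho\le\frac{1.1}{1+\frac12\tanh2}<\frac34.$$
Therefore every probe satisfies
$$\rho-1\le-\tfrac14+\tfrac32\chi\{\text{not clear}\}.$$

Conditionally on $\mathcal F_b$ and on the draw of $j$,
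$$z\,P(\text{not clear})\le4\min\{z,\theta\}+2P_b.$$
For $z<4\theta$ this is immediate. For $z\ge4\theta$ it follows from Markov's inequality and $E|\xi|\le\theta$.

The potential $D\log(1+x)$ is nonnegative and starts at $D\log(1+1/L)\le1$. A probe changes it by $D\log(1+(\rho-1)q)\le(\rho-1)z$. Summing and taking expectations,
$$\tfrac14E[Z_j]\le1+6\,E\sum\nolimits'\min\{z,\theta\}+3\,E\sum\nolimits'P_b .$$
Together with (4) and (5), this gives
$$E[Z_j]\le C_A\theta+\frac{C\,\Pi}{AK}. \tag{6}$$

**Part (a).** Arms with $v_j\ge v_\ell$ contribute nothing positive. For any other arm, the first probe costs at most 1, and each later probe costs at most 2.2 times the previous one. So the probes of $j$ *begun* by time $T$ cost at most $1+2.2Z_j$ in total. Now sum (6) over the arms and use $K\theta=\sqrt{6KN/A}$.

**Part (b).** We have $g_J\le g_\ell+(v_\ell-v_J)_+$. The last term is nonzero only for the slot of an arm $j$ with $D>0$, and only if that arm passes.

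If $j$ passes, then $W_j<A$ throughout the phase. So $x\ge1$, and hence $q\ge\frac12$, once $n_j\ge11\log(AL)$. This covers at least half of its $m$ probes, so $Z_j\ge mD/4$. Therefore
$$N\,E(v_\ell-v_J)_+\le\frac{4N}{mL}E[Z_j]=4AK\,E[Z_j],$$
and (6) gives the claim.

**Part (c).** If $g_\ell=0$, take slot $\ell$, which always holds the leader. Otherwise $v_\ell<v_k-u_k$ and $g_k=0$, and we take slot $k$. It suffices to show that $k$ fails to pass with probability at most $3/A$.

By Lemma 1(c), $f(y_1/\theta)+f(y_2/\theta)\ge0$ in every probe of $k$. Averaging over $w$ and applying Taylor's theorem, the multiplier $1-f(Y/\theta)$ has conditional mean at most $1+1/(4m)$. Hence $W_k(1+1/(4m))^{-n_k}$ is a nonnegative supermartingale started at 1. By the maximal inequality, $W_k$ reaches $A$ with probability at most $e^{1/4}/A\le2/A$.

The number of blocks that draw $k$ is binomial with mean $2m$. By Chebyshev's inequality, it is below $m$ with probability at most $2/m\le1/A$. If neither of these two events occurs, then $k$ passes. □

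### B.3 Proof of Lemma 4

In this proof we drop the subscript $r$ from $\epsilon_r$, $\theta_r$, $\phi_r$ and $\bar P_r$. Put
$$\eta=\sqrt{6L/m_r}=\theta/m_r=6L/\theta.$$
Since $1.8>0.9^{-4}$ and $m\ge A^8$, we have $m_r\ge\epsilon^{-4}$.

The derivative $\phi'(y)=(\theta+|y|)^{-1/2}$ is at most $\theta^{-1/2}$ and is Lipschitz with constant $\frac12\theta^{-3/2}$. Also $\phi(y)^2\le4|y|$. So for $\xi$ as in Lemma 1,
$$|E\phi(y+\xi)-\phi(y)|\le\frac\eta{4\sqrt\theta},\qquad E[\phi(y+\xi)^2]\le8|y|+2\eta. \tag{7}$$

There is nothing to prove if $g_j=g_{j'}$, so assume that $\Gamma=L(g_{j'}-g_j)>0$. Define
$$\delta=L(v_j-v_{j'})\ge\Gamma,\qquad a=L(v_{j'}-v_\ell)=L(g_\ell-g_{j'}),\qquad \lambda=\delta/\epsilon+|a|+\eta.$$
The second expression for $a$ holds because $v_{j'}\le\nu$ and $v_\ell\le\nu$.

By Lemma 1(a), probes of $j$ and $j'$ in block $b$ have means $a+\delta+\pi_b$ and $a+\pi_b$. Both are at most $\lambda+P_b$ in absolute value. Let $S_b$ be the change during block $b$ in the score of $j$ minus the score of $j'$. By (7),
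$$E[S_b\mid\mathcal F_b]\ge\frac1{K_r}\Big(\frac\delta{\sqrt{\theta+\lambda+P_b}}-\frac\eta{2\sqrt\theta}\Big),\qquad E[S_b^2\mid\mathcal F_b]\le\frac{20\lambda+16P_b}{K_r}.$$

Let $\kappa^2=\lambda(\theta+2\lambda)/m_r$. We claim that
$$P(j'\text{ wins},\ \bar P\le\lambda)\le12\kappa/\delta. \tag{8}$$
This is trivial if $\delta<\kappa$. Otherwise $\delta/\sqrt{\theta+2\lambda}\ge\sqrt{\lambda/m_r}\ge\eta/\sqrt\theta$. On the event $\bar P\le\lambda$, Jensen's inequality over the $K_rm_r$ blocks then gives
$$\sum_bE[S_b\mid\mathcal F_b]\ge\frac{m_r\delta}{2\sqrt{\theta+2\lambda}}.$$

Stop the martingale $\sum_b(S_b-E[S_b\mid\mathcal F_b])$ just before the first block at which the cumulative disturbance of the stage exceeds $K_rm_r\lambda$. This is a stopping rule because $P_b$ is $\mathcal F_b$-measurable. The stopped martingale has variance at most $36m_r\lambda$, and it is never stopped when $\bar P\le\lambda$.

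Arm $j'$ wins only if $\sum_bS_b\le0$. So Chebyshev's inequality bounds the probability in (8) by $144\kappa^2/\delta^2$. A probability is at most its own square root, which proves (8).

By Markov's inequality, $\Gamma\,P(\bar P>\lambda)\le\epsilon E[\bar P]$. Moreover,
$$\kappa\le\sqrt{\lambda\eta}+\lambda\sqrt{2/m_r}\le2\epsilon^2\lambda+\frac\eta{2\epsilon^2}.$$
Combining these bounds with (8) and $\Gamma\le\delta$,
$$\Gamma\,P(j'\text{ wins})\le\epsilon E[\bar P]+24\epsilon\Gamma+24\epsilon^2(|a|+\eta)+\frac{6\eta}{\epsilon^2}.$$
Both $\Gamma$ and $|a|$ are at most $L(g_{j'}+g_\ell)$. The left-hand side equals $L(E[g_J]-g_j)$, so dividing by $L$ completes the proof. □

### B.4 Proof of Lemma 5

If the screening is not completed by time $T$, Lemma 3(a) suffices. Otherwise, let $U_r$ and $V_r$ be the largest and the smallest expected shortfall over the slots at the start of stage $r$. Let $\beta_r$ be the expectation of the last two terms in Lemma 4. For every completed stage, that lemma gives
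$$U_{r+1}+g_\ell\le(1+96\epsilon_r)(U_r+g_\ell)+\beta_r,$$
$$V_{r+1}\le V_r+96\epsilon_r(U_r+g_\ell)+\beta_r .$$

Stage $r$ has at least $0.9^rKm$ blocks. So $N\epsilon_r\bar P_r/L$ is at most $1/A$ times the total disturbance of the stage. Also
$$\epsilon_r^{-2}m_r^{-1/2}\le A^4m^{-1/2}\big(0.81\sqrt{1.8}\big)^{-r},$$
which is summable because $0.81\sqrt{1.8}>1.08$. Since $N/\sqrt{mL}=\sqrt{AKN}$, summing over the completed stages gives
$$N\sum_r\beta_r\le\frac\Pi A+C_A\sqrt{KN}.$$

We have $\sum_r\epsilon_r\le10/A^2$, so $\prod_r(1+96\epsilon_r)\le2$. Together with Lemma 3(b), the first recursion gives, for every stage begun by time $T$,
$$N(U_r+g_\ell)\le C(Ng_\ell+\Pi)+C_A\sqrt{KN}. \tag{9}$$

Since $v_\ell-v_j\le g_j$, a block of stage $r$ adds at most $LU_r$ to $E\sum_t(v_\ell-v_{j_t})$. The knockout has at most $40Km=40N/(AL)$ blocks. The first claim now follows from (9) and Lemma 3(a).

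If the round is completed, then $E[g_{\ell'}]$ is the final value of $V_r$. By Lemma 3(c), $V_0\le3g_\ell/A$. Summing the second recursion and using (9) gives the second claim. □

### B.5 Proof of Theorem 6

Let $I$ be the round containing time $T$. If $I=0$, then $T\le18A^9K$ by (2), so $\mathrm{Reg}_T\le T\le C_A\sqrt{KT}$. Assume from now on that $I\ge1$. Then (2) gives $\sum_{i\le I}N_i\le2N_I\le8N_{I-1}\le T$.

For round $i$, let $\gamma_i$ and $\Pi_i$ be the unconditional expectations of $Ng_\ell$ and $\Pi$. Let $u_{k,i}$ be the late part of arm $k$ in that round, and put
$$B_i=N_iu_{k,i}+\sqrt{KN_i}.$$

In any round, $\mu_k=v_k+u_k\le\nu+2u_k$. Hence, for every arm $j$,
$$(\mu_k-v_j)_+\le2u_k+g_j. \tag{10}$$

Let $\ell'$ be the leader of round $i+1$. Its shortfall in round $i+1$ is at most $(\mu_k-v_{\ell'})_+$. This quantity can only increase if $v_{\ell'}$ is evaluated in round $i$ instead. So (10), Lemma 5 and $N_{i+1}\le4N_i$ give
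$$\gamma_{i+1}\le\frac CA(\gamma_i+\Pi_i)+C_AB_i\qquad(i<I).$$
Also $\gamma_0\le N_0\le C_AB_0$, and $\sum_i\Pi_i\le2M$ by Lemma 2. Taking $A$ large enough that $C/A\le\frac12$ and summing,
$$\sum_{i\le I}\gamma_i\le\frac CAM+C_A\sum_{i\le I}B_i. \tag{11}$$

At each step, write
$$\mu_k-\mu_{j_t}=(\mu_k-v_\ell)+(v_\ell-v_{j_t})-u_{j_t}.$$
Sum over $t\le T$ and take expectations. By (2) and (10), the first terms contribute at most $18\sum_i(2N_iu_{k,i}+\gamma_i)$. The second terms are bounded by Lemma 5. The third terms contribute exactly $-M$. Using (11),
$$E[\mathrm{Reg}_T]-T\Delta_k\le C_A\sum_{i\le I}B_i+\Big(\frac CA-1\Big)M.$$
The constant $C$ does not depend on $A$, and $0\le M\le T$. So for $A\ge C$ the last term can be dropped.

It remains to bound $\sum_iB_i$. Since $N_i$ grows geometrically, $\sum_{i\le I}\sqrt{KN_i}\le C\sqrt{KT}$. By (1) and $N_i=A^9K(i+1)2^i$,
$$\sum_{i\le I}N_iu_{k,i}\le\sum_sh_k(s)\sum_{i\le I:\,2^i<s}N_i\le C_A\sum_sh_k(s)\min\{T,Ks\log(1+s)\}.$$
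This proves the theorem. □

## C Lower Bounds

Both proofs use auxiliary environments whose rewards may lie outside $[0,1]$. We extend the algorithm arbitrarily to their observations, and apply regret guarantees only to valid instances.

### C.1 Proof of Theorem 8

**The instances.** Let $G$ satisfy $P(G=x)=2^{-x-1}$ for $x=0,1,\dots$, so that $E[G]=1$. Let $1/\varepsilon=\lceil\log_2T\rceil+6$. We first define uncapped environments.

- In $\mathcal J_0$, arm 1 pays $\varepsilon(G+\frac12)$, every other arm pays $\varepsilon G$, and there are no delays.
- For $j\ge2$, $\mathcal J_j$ differs from $\mathcal J_0$ only in arm $j$, which pays $\varepsilon(1+G)$. Its delay is independent of the reward. It is 0 with probability $\frac12$, and otherwise geometric on $\{1,2,\dots\}$ with mean $D$.

Let $\mathcal I_0$ and $\mathcal I_j$ be the instances obtained by capping the rewards at 1. The cap acts only when $G\ge1/\varepsilon$, which has probability at most $1/(64T)$ per play. So capping changes the probability of any event in the first $T$ steps by at most $1/64$, and changes each mean by at most $\varepsilon/32$. Hence arm 1 is best in $\mathcal I_0$, arm $j$ is best in $\mathcal I_j$, and all other arms have gap at least $\varepsilon/4$.

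If $B>\varepsilon T/128$, then $\mathcal I_0$ itself is the required instance. So assume $B\le\varepsilon T/128$. In $\mathcal I_0$, some arm $j\ge2$ is played at most $8B/(\varepsilon K)$ times in expectation. Put
$$n=1+\lfloor64B/(\varepsilon K)\rfloor\le T/2,\qquad D=2000n^2.$$
Let $\mathcal E$ be the event that $j$ is played more than $n$ times. By Markov's inequality, $\mathcal E$ has probability at most $1/8$ in $\mathcal I_0$.

**Change of measure.** Modify the algorithm so that it switches permanently to arm 1 instead of playing $j$ for the $(n+1)$th time. In every environment, the probability of this switch equals the probability of $\mathcal E$. We compare $\mathcal J_j$ with $\mathcal J_0$ under the modified algorithm.

Divide each observation by $\varepsilon$, and subtract $\frac12$ if arm 1 was played. In both environments, the undelayed part of the result is distributed as $G$, whichever arm is played.

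In $\mathcal J_j$, let $Q_t\le n$ be the number of rewards pending at the start of step $t$. Given $Q_t$ and the observed past, each of them arrives at time $t$ independently with probability $1/D$, and then adds an independent copy of $1+G$. So exactly $a$ of them arrive with probability $p_a\le\lambda^a/a!$, where $\lambda=Q_t/D\le1/10$.

Given $a$ arrivals, the observation equals $x$ with probability $\binom xa2^{-x-1}$. Its likelihood ratio with respect to $G$ is therefore $\sum_ap_a\binom xa$. We have $\binom xa\le3^a(4/3)^x$ and $E[(16/9)^G]=4.5$. Hence the $\chi^2$-divergence, which is the variance of this ratio, is at most
$$E\Big[\Big(\sum_{a\ge1}p_a\binom Ga\Big)^2\Big]\le4.5\,(e^{3\lambda}-1)^2\le60\lambda^2.$$

The Kullback–Leibler divergence is at most the $\chi^2$-divergence. By its convexity and the chain rule, the laws of the whole interaction satisfy
$$KL(\mathcal J_j\,\|\,\mathcal J_0)\le\frac{60}{D^2}\,E_{\mathcal J_j}\sum_tQ_t^2\le\frac{60n^2}D=0.03,$$
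where we used $Q_t\le n$ and $E\sum_tQ_t\le nD$. By Pinsker's inequality, the total variation distance is at most $1/8$.

Thus in $\mathcal I_j$ the event $\mathcal E$ has probability at most $\frac18+\frac1{64}+\frac18+\frac1{64}<\frac12$. Outside $\mathcal E$, at least $T/2$ plays are suboptimal. The expected regret in $\mathcal I_j$ is therefore at least $\varepsilon T/16$. The best arm has mean delay $1000n^2$, which satisfies the stated bound. □

### C.2 Proof of Theorem 9

Let $S=\lceil100\Lambda\rceil$. It suffices to prove that $S^{8S}>T^{1/4}$, so suppose the contrary. Put $D=\lfloor T/S\rfloor\ge T/(2S)$, and split the first $SD$ steps into $S$ periods of length $D$. For $1\le i\le S$, define
$$n_0=\sqrt T,\qquad n_i=S^8n_{i-1},\qquad \sigma_i=\frac{100\sqrt T\,n_{i-1}}{D^3},\qquad b_i=10\sqrt{ST}\,\sigma_i .$$
Then
$$T^2b_i\le8000\,S^{3.5}n_{i-1}\le n_i\le T^{3/4}. \tag{12}$$

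**The instances.** Let $V$ be a random walk started at 0, with independent centred Gaussian steps whose standard deviation is $\sigma_i$ during period $i$. For $t$ in period $i$, put $\psi(t)=b_i+V(t)$. Let $\mathcal G$ be the event that $|V(t)|\le b_i$ for all $i$ and all $t$ in period $i$. By Kolmogorov's inequality,
$$P(\mathcal G^c)\le\sum_i\frac{T\sigma_i^2}{b_i^2}=0.01.$$

For each realization of $\psi$, define the following environments with deterministic instalments.

- In $\mathcal A_i$, both arms pay $\psi(t)$ at lag $t-1$ for each $1\le t\le iD$. Arm 1 pays an additional $\frac14$ at lag 0.
- The environment $\mathcal B$ is $\mathcal A_S$, except that arm 2 pays an additional $\omega(s)=D^{-1}\sin^2(\pi s/D)$ at each lag $s\in[D,2D]$.

Set $\omega(s)=0$ at all other lags. Then $\sum_s\omega(s)=\frac12$, and the second differences of $\omega$ are at most $2\pi^2/D^3\le20/D^3$ in absolute value.

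On $\mathcal G$ we have $0\le\psi(t)\le2b_i$ for $t\le iD$. By (12), the total of $\psi$ is at most $2T^{-1/4}\le\frac12$, so all these environments are valid instances. In $\mathcal A_i$, arm 1 is best by $\frac14$, and $d_1=d_2\le T^2b_i$. In $\mathcal B$, arm 2 is best by $\frac14$, and $\max\{d_1,d_2\}\le T^{3/4}+T/S$.

**Arm 2 is rarely played in $\mathcal A_S$.** Fix $\psi\in\mathcal G$. Up to time $iD$, the environments $\mathcal A_S$ and $\mathcal A_i$ produce the same observations. By the guarantee on $\mathcal A_i$ and (12), the expected number of plays of arm 2 by time $iD$ is at most
$$4\Lambda(\sqrt T+T^2b_i)\le321\,S^{4.5}n_{i-1}.$$

Let $\mathcal E$ be the event that, for some $i$, arm 2 is played more than $n_i$ times by time $iD$. Markov's inequality and a union bound give $P(\mathcal E\mid\psi)\le321S^{-2.5}\le0.01$. Averaging over all $\psi$, we get $P_{\mathcal A_S}(\mathcal E)\le0.02$.

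**Change of measure.** Modify the algorithm so that it switches permanently to arm 1 instead of making a play that would cause $\mathcal E$. As before, the probability of the switch equals that of $\mathcal E$. We compare $\mathcal A_S$ and $\mathcal B$ over the first $SD$ steps, averaged over $\psi$.

Let $\tilde X_t=X_t-\frac14\chi\{j_t=1\}$, with $\tilde X_t=0$ for $t\le0$. In $\mathcal A_S$ we have $\tilde X_t=\sum_{l\le t}\psi(l)$, whichever arms are played. In $\mathcal B$ there is the additional term $\sum_{l\le t}\omega(t-l)\chi\{j_l=2\}$.

Let $t$ lie in period $i$. Given the observed past, $\tilde X_t-2\tilde X_{t-1}+\tilde X_{t-2}$ is Gaussian with variance $\sigma_i^2$ in both environments. Only the plays of arm 2 up to time $t-D\le(i-1)D$ affect the difference between the two means. That difference is therefore at most $20n_{i-1}/D^3$ in absolute value. By the chain rule,
$$KL(\mathcal B\,\|\,\mathcal A_S)\le\sum_{i=1}^SD\,\frac{(20n_{i-1}/D^3)^2}{2\sigma_i^2}\le0.02 .$$
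Pinsker's inequality gives $P_{\mathcal B}(\mathcal E)\le0.12$, and hence $P_{\mathcal B}(\mathcal G\cap\mathcal E^c)\ge0.87$.

So there is a fixed $\psi\in\mathcal G$ for which, with probability at least $0.87$, the original algorithm plays the best arm of $\mathcal B$ at most $T^{3/4}$ times in the first $SD\ge T-S$ steps. Its expected regret on this instance is at least
$$\frac{0.87}4\,(T-S-T^{3/4})\ge\frac T5 .$$
But the assumed guarantee bounds this regret by $\frac S{100}(2T^{3/4}+T/S)\le0.03\,T$, since $S\le T^{1/4}$. This contradiction proves the theorem. □
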